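# Adaptive Choice of Control Laws in Controlled Markov Chains Without Switching Constraints or Uniform Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graves and Lai found the smallest coefficient $c(\theta)$ of $\log n$ in the regret of a rule that chooses among finitely many control laws for a Markov chain with an unknown parameter $\theta$. Their optimality theorem requires uniform recurrence and compares only rules that switch $o(\log n)$ times. We remove both restrictions, for general state spaces and compact parameter sets, and find that the answer changes. When a switch costs $a$, the smallest coefficient of regret plus switching cost is the value $c_a(\theta)$ of a program over measures, in which departure from stationarity is penalized in total variation. The ratio $c(\theta)/c_a(\theta)$ can be arbitrarily large even under the assumptions of Graves and Lai. The new bound is sharp at every parameter, and one rule attains it at all regular parameters simultaneously. Neither uniqueness nor continuity of an optimal allocation is needed. We also show that $c(\theta)$ can be attained with a number of switches growing arbitrarily little faster than $\log\log n$, but not with $O(\log\log n)$ switches.

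**Key words.** adaptive control of Markov chains, switching costs, occupation measures, sequential testing, regret

**AMS subject classifications.** 93E35, 93C40, 60J20, 62L05

## 1. Introduction and background

A controller observes a process $X_0,X_1,\dots$ in a measurable space $(S,\mathcal A)$ and at each time applies one of $L$ stationary control laws, labeled by $G=\{1,\dots,L\}$. Under law $j$, the reward in state $x$ is $r_j(x)$ and the next state has distribution
$$P^j_\theta(x,dy)=p_j(x,y;\theta)M(dy).$$
Here $M$ is a probability measure, $p_j$ is jointly measurable in $(x,y)$, and the unknown parameter $\theta$ lies in a compact metric space $\Theta$. We write $\|\cdot\|$ for the total variation norm of a measure and for the supremum norm of a function.

Throughout, $P^j_\theta(x,\cdot)$ is norm continuous in $\theta$, and $P^j_\theta$ has a unique stationary distribution $\pi^j_\theta$, which is equivalent to $M$. The average reward $\mu_\theta(j)=\int r_j\,d\pi^j_\theta$ is finite and continuous in $\theta$. The law of $X_0$ does not depend on $\theta$ and is absolutely continuous with respect to $M$. Put
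$$\mu^*_\theta=\max_j\mu_\theta(j),\qquad \Delta_j(\theta)=\mu^*_\theta-\mu_\theta(j),\qquad J(\theta)=\{j:\Delta_j(\theta)=0\}. \tag{1.1}$$

A *rule* chooses $\phi_t\in G$ from $X_0,\dots,X_t$ and, possibly, independent randomization. It does not know the horizon. Its regret and its reward regret are
$$R_n(\theta)=E_\theta\sum_{t<n}\Delta_{\phi_t}(\theta),\qquad \widetilde R_n(\theta)=n\mu^*_\theta-E_\theta\sum_{t<n}r_{\phi_t}(X_t). \tag{1.2}$$
Set $\phi_{-1}=\phi_0$, and call time $t$ *charged* unless both $\phi_{t-1}$ and $\phi_t$ belong to $J(\theta)$. Let $S_n(\theta)$ be the expected number of charged times $t<n$ with $\phi_t\ne\phi_{t-1}$. If such a switch costs $a$, the *overall regret* is $R_n+aS_n$.

Graves and Lai [12] studied this criterion among the *uniformly good* rules, which satisfy
$$R_n(\theta)=O(\log n)\quad\text{and}\quad S_n(\theta)=o(\log n)\qquad\text{for all }\theta. \tag{1.3}$$
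Their lower bound assumes uniform recurrence:
$$0<\operatorname*{ess\,inf}_{x,y}p_j(x,y;\theta)\le\operatorname*{ess\,sup}_{x,y}p_j(x,y;\theta)<\infty\qquad\text{for all }j,\theta. \tag{1.4}$$
It states that $\liminf R_n(\theta)/\log n\ge c(\theta)$, with $c(\theta)$ as in (2.2) below. They attained this bound under five conditions, (C1)–(C5) in their paper, the first of which requires the minimizer in (2.2) to be continuous in $\theta$.

This leaves two questions. Can a rule lower its overall regret by paying for a logarithmic number of switches? And does $c(\theta)$ remain the right constant for chains, such as queues, that violate (1.4)? We answer yes to the first and no to the second, and we find the exact constants. Our comparison class consists of all *consistent* rules, meaning those with $R_n(\theta)=o(n^\epsilon)$ for every $\theta$ and $\epsilon>0$.

**1.1. Earlier work on logarithmic regret.** Lai and Robbins [16] obtained the exact constant for multiarmed bandits. Agrawal, Hegde, and Teneketzis [2] showed that switching costs leave it unchanged. Jin et al. [15] attained it with $O(\log\log n)$ batches times an iterated logarithm, and proved that $O(\log\log n)$ batches do not suffice. For structured bandits and independent episodes, the constant of [12] has been attained under various regularity conditions by Lattimore and Szepesvári [17], Combes, Magureanu, and Proutiere [8], Dong and Ma [10], and Wagenmaker and Foster [19]. In those models no state is carried from one decision to the next, so the timing of a switch yields no information.

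Finite ergodic chains were treated by Agrawal, Teneketzis, and Anantharam [3], Burnetas and Katehakis [6], and Ok, Proutiere, and Tranos [18]. The closest work to ours is that of Boone and Maillard [5] and Boone [4]. The former gives a lower bound for finite communicating decision processes as a program over invariant measures. The latter attains it under conditions on the model class.

When $S$ is finite, $(X_t,\phi_{t-1})$ is such a process, and the program in section 2 is an adaptation of theirs. The switching example in [5] is a bandit, for which the fee drops out. Our contribution is the pair of matching bounds for general state spaces and arbitrarily structured compact families, together with their exact relation to $c(\theta)$. For countable state spaces, Adler and Subramanian [1] give Bayesian regret bounds. For bandits with hidden Markov states, Hira et al. [14] study the order of the regret of rarely switching rules.

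**1.2. Switching as a source of information.** A rule that seldom switches sees an inferior law mainly in its stationary regime. A rule that may switch can instead wait under an optimal law, at no cost, until the chain reaches a state where the inferior law is informative. It can then try that law briefly. Accounting for this possibility leads to the following results.

1. The least coefficient of $\log n$ in $R_n+aS_n$ is a constant $c_a(\theta)\le c(\theta)$ (Theorems 1 and 2). For every fixed $a$, the ratio $c/c_a$ is unbounded over models that satisfy all the assumptions of [12] (Example 1). We also obtain the exact coefficient for $\widetilde R_n+aS_n$ (Corollary 1).
2. Uniform recurrence is replaced by conditions on return times, with no mixing rate. Within the original class (1.3), the exact constant is then $c_\infty=\lim_{a\to\infty}c_a$ (Theorem 3). It equals $c$ under (1.4), but is strictly smaller for a single-server queue (Example 2).
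3. The constant $c(\theta)$ is attained without (C1) and with at most $\alpha_n\log\log n$ switches, for any $\alpha_n\to\infty$. This order is best possible (Theorem 3).

The results are pointwise in $\theta$, and we make no claim of computational efficiency. Equivalence of $\pi^j_\theta$ and $M$ follows from (1.4), although the upper bound of [12], taken alone, does not assume it.

## 2. Flows between control laws and an asymptotic lower bound for consistent rules

Let $\kappa_j(x;\theta,\lambda)\in[0,\infty]$ be the Kullback–Leibler divergence of $P^j_\theta(x,\cdot)$ from $P^j_\lambda(x,\cdot)$, and let $I^j(\theta,\lambda)=\int\kappa_j\,d\pi^j_\theta$. We use $0\cdot\infty=0$. Divergence is lower semicontinuous in total variation. By Fatou's lemma, the integral of $\kappa_j(\cdot\,;\theta,\lambda)$ against any finite measure is therefore lower semicontinuous in $\lambda$. Define
$$
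\begin{gathered}
Z(\theta)=\{\lambda:I^j(\theta,\lambda)=0\text{ for all }j\in J(\theta)\},\qquad H_J=\{\lambda:J(\lambda)\cap J=\emptyset\},\\
B(\theta)=Z(\theta)\cap H_{J(\theta)},\qquad B^+(\theta)=Z(\theta)\cap\overline{H_{J(\theta)}}.
\end{gathered}\tag{2.1}
$$
The constant of [12] is $c(\theta)=v(\theta,B(\theta))$, where
$$v(\theta,K)=\inf\Big\{\sum_{j\notin J(\theta)}u_j\Delta_j(\theta):\ u_j\ge0,\ \sum_{j\notin J(\theta)}u_jI^j(\theta,\lambda)\ge1\text{ for all }\lambda\in K\Big\}. \tag{2.2}$$

We treat several criteria at once. A *loss function* is a bounded function $\ell_\theta(x,i,j)$, measurable in $x$ and continuous in $\theta$, such that $\ell_\theta(x,j,j)\ge0$. It may be negative at a switch. Let
$$W_n(\theta)=E_\theta\sum_{t<n,\ t\text{ charged}}\ell_\theta(X_t,\phi_{t-1},\phi_t).$$
The choice $\ell=\Delta_j+a\mathbf 1\{i\ne j\}$ gives $W_n=R_n+aS_n$. The fee may also depend on the state, the two laws, or the parameter.

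Fix $\theta$ and write $J=J(\theta)$. A *flow* at $\theta$ is a family $\nu=(\nu_{ij})_{(i,j)\notin J\times J}$ of finite measures $\nu_{ij}\ll M$ such that
$$\sum_{j'\in G}\nu_{jj'}=\nu_jP^j_\theta\quad\text{for every }j\notin J,\qquad\text{where }\nu_j=\sum_{i\in G}\nu_{ij}. \tag{2.3}$$
The measure $\nu_{ij}$ counts the states at which law $j$ follows law $i$. No balance is required of the optimal laws, because waiting under them is free. The cost and the information of a flow are
$$\Lambda(\nu)=\sum_{i,j}\int\ell_\theta(x,i,j)\,\nu_{ij}(dx),\qquad I(\nu,\lambda)=\sum_{j\notin J}\int\kappa_j(x;\theta,\lambda)\,\nu_j(dx).$$
Define
$$
\begin{aligned}
v_\ell(\theta,K)&=\inf\{\Lambda(\nu):\ \nu\text{ a flow},\ I(\nu,\lambda)\ge1\text{ for all }\lambda\in K\},\\
c_\ell(\theta)&=\sup\{v_\ell(\theta,K):\ K\subset B(\theta)\text{ compact}\}.
\end{aligned}\tag{2.4}
$$
Flows form a convex cone. Hence a feasible program (2.4) has value $-\infty$ if some flow has negative cost, and a nonnegative value otherwise.

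For $\ell=\Delta_j+a\mathbf 1\{i\ne j\}$ with $a\ge0$, we write $v_a$ and $c_a$, and we put $c_\infty=\sup_a c_a$. The *stationary flows*, with $\nu_{jj}=u_j\pi^j_\theta$ and all other components zero, give (2.2). Thus
$$c_a(\theta)\le c_\infty(\theta)\le c(\theta).$$
Let $s(\nu)=\sum_{i\ne j}\|\nu_{ij}\|$, so that in this case $\Lambda(\nu)=\sum_j\Delta_j\|\nu_j\|+a\,s(\nu)$.

**PROPOSITION 1.** (i) *Any finite measures $\nu_j\ll M$, $j\notin J$, arise from a flow. The least value of $s$ among such flows is*
$$\frac12\sum_{j\notin J}\|\nu_j-\nu_jP^j_\theta\|+\frac12\Big\|\sum_{j\notin J}(\nu_j-\nu_jP^j_\theta)\Big\|. \tag{2.5}$$
(ii) *Under (1.4), $c_\infty(\theta)=c(\theta)$. If also $\kappa_j(\cdot\,;\theta,\lambda)\le\bar\kappa$ a.e. for all $j$ and all $\lambda\in B(\theta)$, then $c_a(\theta)=c(\theta)$ whenever $a\ge\bar\kappa D_\theta\,c(\theta)$, where*
$$D_\theta=\max_j\sup_x\sum_{t\ge0}\|(P^j_\theta)^t(x,\cdot)-\pi^j_\theta\|.$$

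*Proof.* (i) Let $f_j$ and $f_j'$ be the densities of $\nu_j$ and $\nu_jP^j_\theta$, and let $A^\pm=\sum_j(f_j-f'_j)^\pm$. The density of $\nu_{jj}$ is at most $f_j\wedge f_j'$. So switches into inferior laws have total density at least $A^+$, and switches out of them have total density at least $A^-$. Therefore $s(\nu)\ge\int(A^+\vee A^-)\,dM$, which is (2.5).

For equality, give $\nu_{jj}$ density $f_j\wedge f_j'$. For distinct $i,j\notin J$, give $\nu_{ij}$ density $(f_i-f_i')^-(f_j-f_j')^+/(A^+\vee A^-)$, with $0/0=0$. Route the remaining mass to or from one fixed law in $J$.

(ii) By (1.4), $(P^j_\theta)^2(x,\cdot)$ dominates a fixed positive multiple of $M$ for every $x$, so $D_\theta<\infty$. Suppose $K\subset B(\theta)$, $v(\theta,K)<\infty$, and $\kappa_j\le\bar\kappa$ for $\lambda\in K$. After a change of $\kappa_j$ on a null set, $g_j=\sum_{t\ge0}\{(P^j_\theta)^t\kappa_j-I^j\}$ satisfies $\|g_j\|\le\bar\kappa D_\theta/2$ and $\kappa_j=I^j+g_j-P^j_\theta g_j$. By (i), a flow feasible for $K$ satisfies
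$$1\le I(\nu,\lambda)\le\sum_j\|\nu_j\|I^j(\theta,\lambda)+\bar\kappa D_\theta\,s(\nu),\qquad\lambda\in K.$$
Consequently $\Lambda(\nu)\ge\{1-\bar\kappa D_\theta s(\nu)\}v(\theta,K)+a\,s(\nu)$. It follows that $v_a(\theta,K)=v(\theta,K)$ when $a\ge\bar\kappa D_\theta v(\theta,K)$.

For finite $K$, (1.4) supplies such a $\bar\kappa$. Also $v(\theta,K)<\infty$, because each $\lambda\in B(\theta)$ has $I^j(\theta,\lambda)>0$ for some $j\notin J$. Both assertions now follow from
$$c(\theta)=\sup\{v(\theta,K):K\subset B(\theta)\text{ finite}\}. \tag{2.6}$$
To see (2.6), let $w$ exceed the supremum. The compact sets $\{u\ge0:\sum u_j\Delta_j\le w,\ \sum u_jI^j(\theta,\lambda)\ge1\}$, $\lambda\in B(\theta)$, have the finite intersection property, so $c(\theta)\le w$. ∎

*Example 1.* Let $S=\{0,1\}^2$, with states $(z,y)$, and let $L=2$ and $\Theta=\{\theta,\lambda\}$. The coordinates of the next state are independent Bernoulli variables. The first has mean $\epsilon\in(0,1)$. The second has mean $3/4$ if the parameter is $\lambda$, law 2 is used, and $z=1$. In every other case it has mean $1/4$. Let $r_1=4y/\epsilon$ and $r_2=r_1-1$.

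Then $\Delta_2(\theta)=\Delta_1(\lambda)=1$, $B(\theta)=\{\lambda\}$, and $\kappa_2((z,y);\theta,\lambda)=\frac z2\log3$. Suppose $\nu_2$ has total mass $m$, of which $m_1$ lies on $\{z=1\}$. By (2.5), the least cost given these masses is $m+2a|m_1-\epsilon m|$. Over $m\ge m_1$, this is minimized at $m=m_1$ or at $m=m_1/\epsilon$. Hence
$$c(\theta)=\frac{2}{\epsilon\log3},\qquad c_a(\theta)=\frac2{\log3}\min\Big\{\frac1\epsilon,\ 1+2a(1-\epsilon)\Big\}.$$
All the assumptions of [12] hold, yet $c(\theta)/c_a(\theta)\to\infty$ as $\epsilon\to0$. Under $\theta$ the controls do not affect the states, so $\widetilde R_n(\theta)=R_n(\theta)+O(1)$ for every rule. The saving is therefore a saving in actual reward.

*Example 2.* Let $S=\{0,1,\dots\}$ and $\Theta=[s_0,s_1]^L$, where $0<p<s_0<s_1<1-p$. Under law $j$, a queue gains a customer with probability $p$, loses one with probability $\theta_j$ if it is nonempty, and is otherwise unchanged. The reward is $\mathbf 1\{x=0\}$, so $\mu_\theta(j)=1-p/\theta_j$. Here $\kappa_j(x;\theta,\lambda)=\psi(\theta_j,\lambda_j)\mathbf 1\{x\ge1\}$, where
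$$\psi(s,s')=s\log\frac s{s'}+(1-p-s)\log\frac{1-p-s}{1-p-s'}.$$

Suppose $\theta^*=\max_j\theta_j<s_1$. Raising one inferior coordinate at a time just above $\theta^*$ shows that the constraints reduce to $\nu_j\{x\ge1\}\ge1/\psi(\theta_j,\theta^*)$. If this mass is spread uniformly on $\{1,\dots,m\}$, then (2.5) is $O(1/m)$. Thus, for all $0\le a\le\infty$,
$$c_a(\theta)=\sum_{j\notin J}\frac{\Delta_j(\theta)}{\psi(\theta_j,\theta^*)},\qquad\text{whereas}\qquad c(\theta)=\sum_{j\notin J}\frac{\theta_j}{p}\,\frac{\Delta_j(\theta)}{\psi(\theta_j,\theta^*)}.$$
So $c_\infty(\theta)<c(\theta)$ whenever some law is inferior. This comparison concerns $R_n$, which in this example need not be close to $\widetilde R_n$.

**THEOREM 1.** *For every loss function, every consistent rule, and every $\theta$,*
$$\liminf_{n\to\infty}W_n(\theta)/\log n\ge c_\ell(\theta).$$
*In particular, every uniformly good rule satisfies $\liminf R_n(\theta)/\log n\ge c_\infty(\theta)$.*

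*Proof.* Fix $o\in J=J(\theta)$. Given $n$, put $\phi'_t=\phi_t$ for $0\le t<n$ and $\phi'_{-1}=\phi'_n=o$. For $(i,j)\notin J\times J$, let
$$\nu^n_{ij}(A)=E_\theta\sum_{t=0}^n\mathbf 1\{X_t\in A,\ \phi'_{t-1}=i,\ \phi'_t=j\}.$$
Evaluated at $A$, both sides of (2.3) equal $E_\theta\sum_{t<n}\mathbf 1\{\phi_t=j,\ X_{t+1}\in A\}$. So $\nu^n$ is a flow, and $|\Lambda(\nu^n)-W_n(\theta)|\le3\|\ell\|$.

Let $\lambda\in B(\theta)$. For $j\in J$ we have $\kappa_j(\cdot\,;\theta,\lambda)=0$ $M$-a.e. By the chain rule, $I(\nu^n,\lambda)$ is then the divergence between the laws of the history up to $X_n$ under $\theta$ and $\lambda$.

Let $F_n$ be the event that laws in $J$ are used at least $n/2$ times before $n$. Consistency and Markov's inequality give $P_\theta(F_n)\to1$ and $P_\lambda(F_n)=o(n^{\epsilon-1})$ for all $\epsilon>0$. The data-processing inequality, used as in [11], gives $I(\nu^n,\lambda)\ge-P_\theta(F_n)\log P_\lambda(F_n)-\log2$. Therefore
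$$\liminf_{n\to\infty} I(\nu^n,\lambda)/\log n\ge1\qquad\text{for each }\lambda\in B(\theta). \tag{2.7}$$

The flows $\nu^n/\log n$ need not have a limit point, so we use convexity to combine these constraints. Let $w>\liminf W_n(\theta)/\log n$ be real, and let $\mathcal C$ be the convex set of flows of cost at most $w$. It contains $\nu^n/\log n$ for infinitely many $n$. In particular $v_\ell(\theta,\emptyset)\le w$.

Now let $K\subset B(\theta)$ be nonempty and compact, and let $0<\epsilon<1$. Let $\mathcal F$ be the convex set of continuous functions on $K$ that lie below $I(\nu,\cdot)$ for some $\nu\in\mathcal C$. Suppose that $\mathcal F$ misses the open convex set $\{f:\min_Kf>1-\epsilon\}$. The Hahn–Banach and Riesz theorems then give a probability measure $\Pi$ on $K$ with $\int f\,d\Pi\le1-\epsilon$ for all $f\in\mathcal F$. The separating measure is positive because $\mathcal F$ is closed under subtraction of nonnegative continuous functions.

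Each $I(\nu,\cdot)$ is nonnegative and lower semicontinuous, hence an increasing limit of continuous functions. So $\int I(\nu,\lambda)\,\Pi(d\lambda)\le1-\epsilon$ for all $\nu\in\mathcal C$. This contradicts (2.7) and Fatou's lemma.

Some $\nu\in\mathcal C$ therefore has $I(\nu,\cdot)>1-\epsilon$ on $K$, and $v_\ell(\theta,K)\le w/(1-\epsilon)$. Letting $\epsilon\to0$ proves the first assertion. For the second, apply the first to $R_n+aS_n$ and let $a\to\infty$. ∎

## 3. Construction of rules that attain the bound

The rule estimates $\theta$ roughly, confirms the estimated set of optimal laws by a cheap test, and then exploits one law for a long time. This pattern goes back to Chernoff [7] and is used in [12], [17], and [10]. Here the tests must also reproduce a prescribed flow. They are drawn from a fixed countable catalog, which removes the need for a continuous minimizer.

*Examples 1 and 2 (continuation).* In Example 1 with $a<1/(2\epsilon)$, the test waits under law 1 for a state with $z=1$ and then uses law 2 for a short time. In Example 2, it waits under an optimal law for a long queue. The inferior server is then busy for almost the whole of a long trial, at the price of two switches.

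**Blocks and tests.** Every procedure below starts and ends in a set $C$ to which the chain returns under each law; see (A2). All bounds are uniform in the starting state in $C$ and in the law used just before the start.

A *block* of length $N$ chooses $\phi_0,\dots,\phi_{N-1}$ by a fixed, possibly randomized, rule, with time measured from its start. It then keeps $\phi_{N-1}$ until $\sigma=\inf\{t\ge N:X_t\in C\}$. A block has a specified set of *recorded* laws, and a time $t<N$ is recorded if $\phi_t$ is in that set. A *pure* block uses a single law and records it.

A *test* consists of finitely many blocks $e$, weights $\rho_e>0$, and a finite set $F$ of bounded measurable functions on $S\times G\times S$. To run it at level $\beta\ge1$, take the blocks in turn and repeat block $e$ exactly $\lceil\rho_e\beta\rceil$ times. The test *passes* if
$$\sum_{t\text{ recorded}}f(X_t,\phi_t,X_{t+1})\ge\beta\qquad\text{for every }f\in F.$$
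Let $U\subset\Theta$ be open and $K\subset\Theta$ compact. The test has *type* $(J,U,K,w)$ and *constant* $D$ if the following hold for all $\beta\ge1$.

- (T1) Under $\lambda\in K$, it passes with probability at most $e^{-\beta}$.
- (T2) Under $\lambda\in U$, it fails with probability at most $De^{-\beta/D}$.
- (T3) Its expected duration under every parameter, and its number of switches on every path, are at most $D\beta$.
- (T4) Under $\lambda\in U$ with $J(\lambda)=J$, its expected loss is at most $w\beta+D$.

**The catalog and the estimators.** Put
$$c^+_\ell(\theta)=v_\ell(\theta,B^+(\theta)),\qquad c^+(\theta)=v(\theta,B^+(\theta)).$$
If $J(\theta)=J$ and $w>c^+_\ell(\theta)$, Lemma 3 below gives a test of type $(J,U,\overline{H_J},w)$ with $\theta\in U$. For each $J$ and each rational $w$, countably many of these sets $U$ cover all such $\theta$. We obtain tests $\mathcal T_m$, $m\ge1$, of types $(J_m,U_m,\overline{H_{J_m}},w_m)$ and with constants $D_m$, such that
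$$\inf\{w_m:J_m=J(\theta),\ \theta\in U_m\}\le c^+_\ell(\theta)\qquad\text{for every }\theta. \tag{3.1}$$

Let $d_j(\theta,\lambda)=\int\|P^j_\theta(x,\cdot)-P^j_\lambda(x,\cdot)\|\,M(dx)$. Lemma 4 gives an estimator $\hat\theta_j$ of *accuracy* $\delta$ and *level* $\beta\ge1$. It uses only law $j$, takes finitely many values, has expected duration at most $D(\delta)\beta$, and satisfies
$$P_\theta\{d_j(\hat\theta_j,\theta)\ge\delta\}\le e^{-\beta}\qquad\text{for every }\theta. \tag{3.2}$$
Choose positive integers $m(\beta)\uparrow\infty$ so slowly that, for all large $\beta$,
$$\max\{D_1,\dots,D_{m(\beta)},\,D(1/m(\beta))\}\le\beta^{1/4}. \tag{3.3}$$

**The testing phase at level $\beta$.** Compute each $\hat\theta_j$ with accuracy $1/m(\beta)$ and level $\sqrt\beta$. Let
$$\widehat\Theta=\{\lambda:d_j(\lambda,\hat\theta_j)<1/m(\beta)\text{ for all }j\},\qquad\widehat J=\bigcup_{\lambda\in\widehat\Theta}J(\lambda).$$
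Among the $m\le m(\beta)$ with $J_m=\widehat J$ and $U_m\supset\widehat\Theta$, choose one with least $w_m$, and run $\mathcal T_m$ at level $\beta$. Report $O=\widehat J$ if it passes. Report $O=G$ if it fails or if there is no such $m$. These choices are measurable because the estimators take finitely many values.

The phase can be *tuned* to a given $\theta_0$ by exhausting the alternatives with closed sets, a device familiar from consistent testing [9]. Let
$$J_0=J(\theta_0),\qquad K_m=\{\lambda:\min_{j\in J_0}\Delta_j(\lambda)\ge1/m\},$$
and let real numbers $w^0_m$ decrease strictly to $c_\ell(\theta_0)$. Since $K_m\cap Z(\theta_0)$ is a compact subset of $B(\theta_0)$, Lemma 3 gives tests $\mathcal T^0_m$ of types $(J_0,U^0_m,K_m,w^0_m)$ with $\theta_0\in U_m^0$. Enlarge $D_m$ so that it is also a constant for $\mathcal T^0_m$. Whenever $\theta_0\in\widehat\Theta$, the tuned phase runs $\mathcal T^0_{m(\beta)}$ in place of a catalog test. It reports $J_0$ on a pass and $G$ on a failure.

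**The control scheme in epoch $k$.** Take levels $\beta_k\ge1$ whose sums $b_k=\beta_1+\dots+\beta_k$ satisfy
$$\beta_k=o(b_k),\qquad\beta_k\ge\sqrt{b_k}\ \text{ for large }k. \tag{3.4}$$
Use law 1 until the chain enters $C$. Then, for $k=1,2,\dots$, carry out three phases.

1. *Testing.* Run the testing phase at level $\beta_k$, with report $O_k$. Let $A_k$ be the union of the reports $O_{k'}$ with $k'\le k$ and $b_{k'}\ge\sqrt{b_k}$.
2. *Selection.* For each $j\in A_k$, compute a new $\hat\theta_j$ with accuracy $1/m(b_k)$ and level $b_k$. Let $j_k$ maximize $\mu_{\hat\theta_j}(j)$ over $j\in A_k$.
3. *Exploitation.* Use $j_k$ until the chain has returned to $C$ a total of $n_k=\lceil\exp(b_k-\sqrt{b_k})\rceil$ times.

Let $\phi^*$ be this rule with $\beta_k=k$.

We impose the following conditions. There is a measurable $V:S\to[1,\infty)$, bounded on $C\in\mathcal A$, with $EV(X_0)<\infty$. Write $\tau=\inf\{t\ge1:X_t\in C\}$, and let $E^j_{\theta,x}$ refer to law $j$ started at $x$.

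- (A1) For each $\theta$ and $j$, $\sup_{x\in C}\|(P^j_\theta)^t(x,\cdot)-\pi^j_\theta\|\to0$ as $t\to\infty$.
- (A2) For all $\theta,j,x$, we have $E^j_{\theta,x}\tau\le V(x)$. The ratio $P^j_\theta V(x)/V(x)$ is bounded in $(\theta,j,x)$. Also $\gamma(u):=\sup_{\theta,j,x\in C}E^j_{\theta,x}(\tau-u)^+\to0$ as $u\to\infty$.
- (A3) For all $\theta,j,m$, $\sup_{x:V(x)\le m}\|P^j_\lambda(x,\cdot)-P^j_\theta(x,\cdot)\|\to0$ as $\lambda\to\theta$.
- (A4) If $\lambda\ne\theta$, then $\max_jI^j(\theta,\lambda)>0$.

No moment of a log-likelihood ratio is assumed finite, and the chain need not be stable under arbitrary switching. Example 2 satisfies the conditions with $C=\{0\}$ and $V(x)=(1+x)/(s_0-p)$.

**THEOREM 2.** *Assume (A1)–(A4), and let $\ell$ be a loss function.*

(i) *The rule $\phi^*$ is consistent, and $\limsup W_n(\theta)/\log n\le c^+_\ell(\theta)<\infty$ for every $\theta$. Hence*
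$$W_n(\theta)/\log n\to c_\ell(\theta) \tag{3.5}$$
*at every $\theta$ that is regular in the sense that $c_\ell^+(\theta)=c_\ell(\theta)$.*

(ii) *For any $\theta_0$, regular or not, the rule tuned to $\theta_0$ has the same properties and also satisfies (3.5) at $\theta_0$. Thus Theorem 1 is sharp at every parameter.*

The next result gives a criterion for regularity. It applies to both examples.

**PROPOSITION 2.** *Assume (A1)–(A4). Suppose that*
$$B^+(\theta)=\overline{B(\theta)}, \tag{3.6}$$
*and that the functions $\kappa_j(x;\theta,\cdot)$, for $x\in S$ and $j\notin J(\theta)$, are finite and equicontinuous on $B^+(\theta)$. Then $c^+(\theta)=c(\theta)$. Moreover, $\theta$ is regular for any loss function such that*
$$\Lambda(\nu)\ge\eta\sum_j\|\nu_j\|\quad\text{for all flows and some }\eta>0. \tag{3.7}$$
*This includes $\ell=\Delta_j+a\mathbf 1\{i\ne j\}$ for every $a\ge0$.*

*Proof.* Given $\epsilon>0$, there is a finite $K\subset B(\theta)$ such that each $\lambda\in B^+(\theta)$ has some $\lambda'\in K$ with $\kappa_j(\cdot\,;\theta,\lambda)\ge\kappa_j(\cdot\,;\theta,\lambda')-\epsilon$ for all $j\notin J(\theta)$. Take a flow feasible for $K$ with cost at most $c_\ell(\theta)+\epsilon$. By (3.7), its information on $B^+(\theta)$ is at least $1-\epsilon(c_\ell(\theta)+\epsilon)/\eta$. Rescale it and let $\epsilon\to0$. The same argument with stationary flows gives $c^+=c$. ∎

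To compare directly with [12], consider the following condition.

- (U) The rewards are bounded, (1.4) and (A4) hold, and for each $\theta$ the functions $\kappa_j(x;\theta,\cdot)$ are finite and equicontinuous on $\Theta$.

For bounded rewards, (U) and (3.6) follow from (1.4) and conditions (C3) and (C4) of [12], imposed at each parameter. Equicontinuity follows from their (4.2). The first clause of (C3) gives (A4), and its last clause gives (3.6).

Under (U), Pinsker's inequality makes $P^j_\theta(x,\cdot)$ continuous in $\theta$ uniformly in $x$. The Dobrushin coefficient of $(P^j_\theta)^2$ is then continuous and less than 1, hence bounded away from 1. So (A1)–(A4) hold with $C=S$ and $V=1$, and
$$h^j_\theta(x)=\sum_{t\ge0}\{(P^j_\theta)^tr_j(x)-\mu_\theta(j)\}$$
is bounded and continuous in $\theta$. Define the loss function
$$\tilde\ell^{\,a}_\theta(x,i,j)=\Delta_j(\theta)+a\mathbf 1\{i\ne j\}+h^i_\theta(x)-h^j_\theta(x),$$
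and let $\tilde c_a(\theta)\le c(\theta)$ be its constant (2.4). Let $a_0(\theta)$ be the infimum of the real $a$ for which every flow has nonnegative cost under $\tilde\ell^{\,a}$.

**COROLLARY 1.** *Assume (U) and fix $a\ge0$.*

(i) *One consistent rule has $(R_n+aS_n)/\log n\to c_a(\theta)$ at every $\theta$ satisfying (3.6).*

(ii) *One consistent rule has $(\widetilde R_n+aS_n)/\log n\to\tilde c_a(\theta)$ at every $\theta$ that satisfies (3.6), has a unique optimal law, and has $a_0(\theta)\ne a$. The limit is finite and nonnegative if $a>a_0(\theta)$, and is $-\infty$ if $a<a_0(\theta)$.*

*In each case no consistent rule has a smaller lower limit.*

*Proof.* Part (i) follows from Theorems 1 and 2 and Proposition 2. For (ii), sum the identity $\mu^*_\theta-r_j=\Delta_j+P^j_\theta h^j_\theta-h^j_\theta$ along the path to get
$$\widetilde R_n=R_n+E_\theta\sum_{t<n}\{h_\theta^{\phi_{t-1}}(X_t)-h_\theta^{\phi_t}(X_t)\}+O(1).$$
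With a unique optimal law every switch is charged, so $\widetilde R_n+aS_n=W_n+O(1)$ for the loss $\tilde\ell^{\,a}$.

If $a<a_0(\theta)$, some flow has negative cost, and both $c_\ell$ and $c_\ell^+$ are $-\infty$. If $a>a_0(\theta)$, choose $a'\in(a_0(\theta),a)$ and $a''>\max\{a,2\max_j\|h^j_\theta\|\}$. Flow costs are nonnegative at $a'$, satisfy (3.7) at $a''$, and are affine in the fee. So (3.7) holds at $a$, and Proposition 2 applies. ∎

Graves and Lai observed that the reward regret can tend to $-\infty$ when switching is unconstrained. Part (ii) gives a fee below which this can still happen after switching costs are paid, and the exact coefficient above that fee. We now return to their class (1.3).

**THEOREM 3.** *Assume (A1)–(A4).*

(i) *For any $\alpha_n\to\infty$, there is a nonrandomized rule with $\limsup R_n(\theta)/\log n\le c^+(\theta)<\infty$ for every $\theta$ and with the following property. For all large $n$, it makes at most $\alpha_n\log\log n$ switches before time $n$ on every path, including switches between optimal laws. Under (U), it satisfies $R_n(\theta)/\log n\to c(\theta)$ wherever (3.6) holds.*

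(ii) *For every $\theta_0$, some uniformly good rule has $R_n(\theta_0)/\log n\to c_\infty(\theta_0)$.*

(iii) *Suppose (1.4) holds and $c(\theta)>0$. Any nonrandomized uniformly good rule with $R_n(\theta)\sim c(\theta)\log n$ has $S_n(\theta)/\log\log n\to\infty$.*

Parts (i) and (iii) are counterparts, for switches in controlled chains, of the results of [15] on batches in bandits. Part (ii) and Example 2 show that the bound $c(\theta)$ can fail without uniform recurrence, even under (1.3).

## 4. Exponential supermartingales, realization of flows, and proof of Theorems 2 and 3

We begin with four consequences of the assumptions.

First, each $d_j$ is a continuous pseudometric that vanishes exactly where $I^j$ does. By (A4) and compactness, $d=\max_jd_j$ is a metric that induces the topology of $\Theta$. If $d_j(\theta,\lambda)=0$, the two stationary distributions of law $j$ coincide. Compactness therefore gives
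$$\sup\{|\mu_\lambda(j)-\mu_\theta(j)|:d_j(\theta,\lambda)<\delta\}\to0\quad\text{as }\delta\to0. \tag{4.1}$$

Second, $J(\lambda)\subset J(\theta)$ for $\lambda$ near $\theta$, so the compact set $B^+(\theta)$ excludes $\theta$. On this set $\sum_{j\notin J(\theta)}I^j(\theta,\cdot)$ is positive and lower semicontinuous, hence bounded away from zero. Some stationary flow is thus feasible, and $c^+(\theta)$ and $c^+_\ell(\theta)$ are less than $\infty$.

Third, for a fixed block, (A2) bounds $E_{\theta,x}V(X_t)$ uniformly in $t\le N$, $\theta$, and $x\in C$. It follows that $E_{\theta,x}\sigma$ is bounded. Every test therefore satisfies (T3) for some $D$.

Fourth, let $\mathbb P_{\theta,x}$ be the law of $(X_0,\phi_0,\dots,\phi_{N-1},X_N)$ in a fixed block. Replacing one transition at a time gives
$$\|\mathbb P_{\lambda,x}-\mathbb P_{\theta,x}\|\le N\max_j\sup_{V(y)\le m}\|P^j_\lambda(y,\cdot)-P^j_\theta(y,\cdot)\|+\frac2m\sum_{t<N}E_{\theta,x}V(X_t).$$
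By (A3),
$$\sup_{x\in C}\|\mathbb P_{\lambda,x}-\mathbb P_{\theta,x}\|\to0\quad\text{as }\lambda\to\theta. \tag{4.2}$$

For a finite measure $\xi$ on $S$, let $\xi\otimes P^j_\theta$ be the measure $\xi(dx)P^j_\theta(x,dy)$ on $S\times\{j\}\times S$. The first lemma reduces a compact set of alternatives to finitely many bounded statistics, in the spirit of Wald [20].

**LEMMA 1.** *Let $K$ be compact, and let $\xi_1,\dots,\xi_L$ be finite measures with $\sum_j\int\kappa_j(x;\theta,\lambda)\,\xi_j(dx)>1$ for all $\lambda\in K$. There is a finite set $F$ of bounded measurable functions, each with integral greater than 1 against $\sum_j\xi_j\otimes P^j_\theta$, such that every $\lambda\in K$ has some $f\in F$ with*
$$\int e^{f(x,j,y)}P^j_\lambda(x,dy)\le1\qquad\text{for all }x,j. \tag{4.3}$$

*Proof.* Fix $\lambda\in K$. Let $q=p_j(x,y;\theta)/p_j(x,y;\lambda)$, with $q=\infty$ where the denominator vanishes, and put
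$$f(x,j,y)=\mathbf 1\{V(x)\le m\}\{\log(\epsilon+q\wedge m)-2\epsilon\}.$$
These functions are bounded below uniformly in $m$. By Fatou's lemma, the lower limit of their integrals as $m\to\infty$ is at least $\sum_j\int\kappa_j\,d\xi_j-2\epsilon\sum_j\|\xi_j\|$. Choose $\epsilon$ and then $m$ so that the integral exceeds 1.

By (A3), all $\lambda'$ in a neighborhood of $\lambda$ satisfy $\|P^j_{\lambda'}(x,\cdot)-P^j_\lambda(x,\cdot)\|\le\epsilon/m$ when $V(x)\le m$. For such $x$, we have $\int e^f\,dP^j_{\lambda'}(x,\cdot)\le e^{-2\epsilon}(1+2\epsilon)\le1$. For other $x$ the integral equals 1. Finitely many of these neighborhoods cover $K$. ∎

For a block started at $x$ under $\lambda$, let $\Gamma_{\lambda,x}(A)$ be the expected number of recorded times with $(X_t,\phi_t,X_{t+1})\in A$. The next lemma shows that every flow can be approximated by a block. Turning an occupation measure into a randomized policy is standard [13]. The additional work is to enter and leave the flow, uniformly over starting states and nearby parameters.

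**LEMMA 2.** *Fix $\theta$ and $\eta>0$, and let $J=J(\theta)$.*

(i) *Given $j\in G$ and $u>0$, there are a pure block for $j$, a weight $\rho$, and a neighborhood $U$ of $\theta$ such that, for $\lambda\in U$ and $x\in C$,*
$$\|\rho\Gamma_{\lambda,x}-u\pi^j_\theta\otimes P^j_\theta\|\le\eta,\qquad\rho E_{\lambda,x}\sigma\le u+\eta.$$

(ii) *Given a flow $\nu$ at $\theta$, there are a block that begins and ends with laws in $J$, a weight $\rho$, and a neighborhood $U$ of $\theta$ such that, for $\lambda\in U$ and $x\in C$,*
$$\Big\|\rho\Gamma_{\lambda,x}-\sum_{j\notin J}\nu_j\otimes P^j_\theta\Big\|\le\eta.$$
*If also $J(\lambda)=J$, the expected loss of the block after its first instant is at most $(\Lambda(\nu)+\eta)/\rho$.*

*Proof.* (i) Decomposing at the last visit to $C$ before $N$ gives $E_{\lambda,x}(\sigma-N)\le\sum_{t=1}^N\gamma(t)=o(N)$. Take $\rho=u/N$. For large $N$, the second bound holds, and by (A1) the first holds at $\lambda=\theta$ with $\eta/2$. Then apply (4.2).

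(ii) Record the laws outside $J$. Let $\zeta_{\lambda,x}$ be the expected occupation measure of $(X_t,\phi_{t-1},\phi_t)$ over the times $1\le t<N$ with $(\phi_{t-1},\phi_t)\notin J\times J$. It suffices to make
$$\sup_{x\in C}\|\rho\zeta_{\theta,x}-\nu\| \tag{4.4}$$
arbitrarily small. Indeed, $\Gamma_{\theta,x}$ is obtained from $\zeta_{\theta,x}$ as $\sum_j\nu_j\otimes P^j_\theta$ is from $\nu$. By (4.2), both approximations persist for $\lambda$ near $\theta$. When $J(\lambda)=J$, the expected loss is $\int\ell_\lambda\,d\zeta_{\lambda,x}$, and $\int\ell_\lambda\,d\nu\to\Lambda(\nu)$ by dominated convergence.

We first remove closed circulations. Fix $o\in J$ and a small $\epsilon>0$. For every $i,j\notin J$, subtract $\epsilon\nu_{ij}$ from $\nu_{ij}$ and add that measure to each of $\nu_{io}$ and $\nu_{oj}$. Both sides of (2.3) are unchanged, and the flow moves by at most $3\epsilon\|\nu\|$. So we may assume
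$$\sum_{j'\notin J}\nu_{jj'}\le(1-\epsilon)\nu_jP^j_\theta,\qquad j\notin J.$$
Choose versions $q_{jj'}=d\nu_{jj'}/d(\nu_jP^j_\theta)$ such that $\sum_{j'}q_{jj'}=1$ and $\sum_{j'\notin J}q_{jj'}\le1-\epsilon$ everywhere.

For a family $\omega=(\omega_{ij})$ of finite measures, put $\omega_j=\sum_i\omega_{ij}$ and define
$$(\omega Q)_{jj'}(dy)=q_{jj'}(y)\,(\omega_jP^j_\theta)(dy)\quad(j\notin J),\qquad(\omega Q)_{jj'}=0\quad(j\in J).$$
Then $\|\omega Q^t\|\le(1-\epsilon)^{t-1}\|\omega\|$ for $t\ge1$. Let $\nu^{\rm in}$ be the part of $\nu$ whose first index is in $J$. Since $\nu=\nu^{\rm in}+\nu Q$, we have $\nu=\sum_{t\ge0}\nu^{\rm in}Q^t$.

For $i\in J$ and $j\notin J$, put $g_{ij}=m\wedge d\nu_{ij}/d\pi^i_\theta$, which exists because $\nu_{ij}\ll M\ll\pi^i_\theta$. Let $\omega_{ij}=g_{ij}\pi^i_\theta$ for these pairs, and let the other components of $\omega$ vanish. By monotone convergence,
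$$\Big\|\sum_{t<N_1}\omega Q^t-\nu\Big\|\to0\qquad\text{as }m,N_1\to\infty. \tag{4.5}$$

Now define a block of length $N=N_0+N_1+1$, with weight $\rho=|J|Lm$.

- Draw $i$ uniformly from $J$ and use it at times $0,\dots,N_0-1$.
- At time $N_0$, switch to $j\notin J$ with probability $g_{ij}(X_{N_0})/(Lm)$, and otherwise keep $i$.
- At later times $t$, keep $\phi_{t-1}$ if it is in $J$. If it is $j\notin J$, choose $j'$ with probability $q_{jj'}(X_t)$, except that at time $N_0+N_1$ choose $o$.

Suppose for a moment that $X_{N_0}$ has law $\pi^i_\theta$ given $i$. The contribution of time $N_0+t$ to $\rho\zeta$ is then exactly $\omega Q^t$ for $t<N_1$. For $t=N_1$ it has mass at most $(1-\epsilon)^{N_1-1}\|\nu\|$. Using the true law of $X_{N_0}$ changes $\rho\zeta$ by at most
$$\rho(N_1+1)\max_{i\in J}\sup_{x\in C}\|(P^i_\theta)^{N_0}(x,\cdot)-\pi^i_\theta\|.$$
Choose $m$ and $N_1$ large by (4.5), and then $N_0$ large by (A1). This makes (4.4) as small as desired. ∎

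**LEMMA 3.** *Let $K$ be compact and $w>v_\ell(\theta,K\cap Z(\theta))$. There is a test of type $(J(\theta),U,K,w)$ with $\theta\in U$. If $\ell=\Delta_j$ and $w>v(\theta,K\cap Z(\theta))$, there is such a test consisting of at most $L$ pure blocks.*

*Proof.* Write $J=J(\theta)$. After a slight rescaling, there is a flow with $\Lambda(\nu)<w$ and $I(\nu,\cdot)>1$ on $K\cap Z(\theta)$. The open sets
$$\Big\{\lambda:I(\nu,\lambda)+u\sum_{j\in J}I^j(\theta,\lambda)>1\Big\},\qquad u>0,$$
increase with $u$ and cover $K$, so one of them contains $K$. With this $u$, apply Lemma 1 to $\xi_j=\nu_j$ for $j\notin J$ and $\xi_j=u\pi^j_\theta$ for $j\in J$. Let $\epsilon>0$ be such that all the resulting integrals exceed $1+2\epsilon$.

Use the block of Lemma 2(ii) for $\nu$, and the block of Lemma 2(i) for each $j\in J$. Take $\eta$ so small that $\Lambda(\nu)+\eta<w$ and $(L+1)\eta\|f\|\le\epsilon$ for all $f\in F$. Let $U$ be the intersection of the neighborhoods.

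Whether $t$ is recorded is known before $X_{t+1}$ is drawn. So, for $\lambda\in K$ and the $f$ in (4.3), the exponential of the running sum of $f$ is a nonnegative supermartingale starting at 1. This gives (T1).

Under $\lambda\in U$, the sum for each $f$ consists of $O(\beta)$ bounded contributions, one for each repetition of a block. Their successive conditional means add up to at least $(1+\epsilon)\beta-O(1)$. The Azuma–Hoeffding inequality and a union bound over $F$ give (T2).

If also $J(\lambda)=J$, the pure blocks and the joints between blocks incur no loss. The expected loss is thus at most $\|\ell\|+\lceil\rho\beta\rceil(\Lambda(\nu)+\eta)/\rho$, where $\rho$ is the weight of the flow block. This gives (T4).

For the last assertion, take $\nu$ stationary, and replace its block by a pure block for each $j\notin J$ with $u_j>0$. The expected loss is at most $\beta\sum_j\Delta_j(\lambda)(u_j+\eta)+O(1)$. This gives (T4) when $\eta$ and $U$ are small. ∎

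**LEMMA 4.** *There are nonrandomized estimators with the properties stated at (3.2).*

*Proof.* Fix $j$ and $\delta$. For each $\theta$, the function $I^j(\theta,\cdot)$ is bounded away from zero on the compact set $K_\theta=\{\lambda:d_j(\theta,\lambda)\ge\delta\}$. Apply Lemma 1 with $\xi_j$ a large multiple of $\pi^j_\theta$ and the other measures zero. As in Lemma 3, one pure block then gives a test satisfying (T1)–(T3) for $K_\theta$ and a neighborhood $U_\theta$.

Cover $\Theta$ by $U_{\theta_1},\dots,U_{\theta_q}$, and let $D$ be a common constant for these tests. Run all of them at level $D'\beta$. Return the first $\theta_i$ whose test passes, or $\theta_1$ if none does. The error probability is at most $qe^{-D'\beta}+De^{-D'\beta/D}$. For large $D'$, this is at most $e^{-\beta}$ for all $\beta\ge1$. ∎

The theorems follow from the next two lemmas, whose proofs are given last.

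**LEMMA 5.** *Fix $\theta$ and a real $w>c^+_\ell(\theta)$. If the phase is tuned to $\theta$, any real $w>\lim_m w_m^0$ is allowed. For all large $\beta$, the testing phase has the following properties under $\theta$.*

(a) *$P\{O\cap J(\theta)=\emptyset\}\le e^{-\beta}$.*

(b) *$P\{O\ne J(\theta)\}\le(L+1)e^{-\sqrt\beta}$.*

(c) *Its expected duration, and its number of switches on every path, are at most $2\beta^{5/4}$.*

(d) *Its expected loss is at most $w\beta$.*

(e) *If it is tuned to $\theta_0$, then with probability at least $1-Le^{-\sqrt\beta}$ it uses $\mathcal T^0_{m(\beta)}$ when $\theta=\theta_0$, and a catalog test when $\theta\ne\theta_0$.*

**LEMMA 6.** *Under (3.4), for each $\theta$ the expected number of charged times in the selection and exploitation phases of epoch $k$ is bounded in $k$.*

Let $k(n)=\min\{k:n_k\ge n\}$. Epoch $k(n)$ cannot end before time $n$. By (3.4), $b_{k-1}\sim b_k$ and $\beta_k\to\infty$, so
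$$b_{k(n)}\sim\log n,\qquad k(n)=o(\log n). \tag{4.6}$$
The initial passage to $C$ and any fixed number of epochs have finite expected duration. They contribute $O(1)$ below.

*Proof of Theorem 2.* Here $\beta_k=k$ and $k(n)\sim(2\log n)^{1/2}$. By Lemmas 5(c) and 6, the expected number of charged times before $n$ is $O(k(n)^{9/4})$. So the rule is consistent.

Let $w$ be as in Lemma 5. Let $t_k$ be the starting time of epoch $k$, and let $Y_k$ be the loss in its testing phase. At most one testing phase straddles time $n$. Since losses are negative only at switches, the part of that phase from time $n$ onward has loss at least $-O(k(n)^{5/4})$. The event $\{t_k<n\}$ is known when epoch $k$ begins. Lemmas 5(d) and 6 therefore give
$$W_n(\theta)\le\sum_{k\le k(n)}E_\theta[Y_k;\,t_k<n]+o(\log n)\le w\sum_{k\le k(n)}k\,P_\theta\{t_k<n\}+o(\log n). \tag{4.7}$$
For $w\ge0$, the right side is at most $(w+o(1))\log n$. This proves the upper bounds in (i) and (ii) when the relevant constant is nonnegative.

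Otherwise the constant is $-\infty$, and every $w<0$ is allowed. For $k\le k(n)/2$, we have $E_\theta t_k=O(ke^{b_k})\le n^{1/4+o(1)}$, so $P_\theta\{t_k<n\}\to1$ uniformly. By (4.7), $W_n(\theta)\le(w/4+o(1))\log n$, and hence $W_n(\theta)/\log n\to-\infty$. Theorem 1 supplies the matching lower bounds. ∎

*Proof of Theorem 3.* (i) Take $\ell=\Delta_j$ and build the catalog from the pure tests of Lemma 3. Then (3.1) and Lemma 5 hold with $c^+$ in place of $c_\ell^+$. The loss is nonnegative, so for $w>c^+(\theta)$ and any levels satisfying (3.4),
$$R_n(\theta)\le\sum_{k\le k(n)}\{w\beta_k+O(1)\}=(w+o(1))\log n. \tag{4.8}$$
An epoch consists of at most $3L+1$ unbroken runs of a single law. So at most $(3L+1)k(n)$ switches occur before time $n$.

We may assume that $\alpha_n$ is nondecreasing and at least 1. Let $\epsilon_k=\max(k^{-1/2},\alpha_k^{-1/2})$, $\beta_1=2$, and $\beta_k=\epsilon_kb_{k-1}$ for $k\ge2$. Then $b_k\ge k+1$, so $\beta_k\ge1$. Also
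$$\log b_k\ge k\epsilon_k/2\ge\sqrt k/2,\qquad\beta_k\ge b_k/(2\sqrt k).$$
Thus (3.4) holds. For large $n$ we have $k(n)\le n$, and so
$$k(n)\le2\epsilon_{k(n)}^{-1}\log b_{k(n)}\le(2+o(1))\alpha_n^{1/2}\log\log n.$$
This proves the bound on switches. The rule is uniformly good by (4.6) and (4.8). The last assertion follows from Theorem 1 and Propositions 1 and 2.

(ii) Use the pure catalog and $\beta_k=k$, and tune the phase to $\theta_0$ as follows. Obtain $\mathcal T^0_m$ from Lemma 3 for the loss $\Delta_j+m\mathbf 1\{i\ne j\}$, with $w^0_m=c_\infty(\theta_0)+1/m$. This test has the same type for the smaller loss $\Delta_j$. By (4.8), $R_n(\theta)=O(\log n)$ for every $\theta$, and $\limsup R_n(\theta_0)/\log n\le c_\infty(\theta_0)$.

Under $\theta_0$, the expected number of charged switches in $\mathcal T^0_m$ is at most $(w^0_m\beta+D_m)/m$. By Lemma 5(c) and (e), under any $\theta$ the expected number in a testing phase is eventually at most
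$$2L+\frac{w^0_{m(\beta)}\beta+\beta^{1/4}}{m(\beta)}+2L\beta^{5/4}e^{-\sqrt\beta}=o(\beta).$$
Lemma 6 and (4.6) now give $S_n(\theta)=o(\log n)$. So the rule is uniformly good, and Theorem 1 gives the limit.

(iii) Let $T_n(j)$ be the number of uses of law $j$ before time $n$. We use the following result of Graves and Lai [12, (2.18)]. Under (1.4), for a nonrandomized uniformly good rule, any $\lambda\in B(\theta)$, and any $\epsilon>0$,
$$P_\theta\Big\{\sum_{j\notin J(\theta)}I^j(\theta,\lambda)T_n(j)\ge(1-\epsilon)\log n\Big\}\to1.$$
Put $\Sigma_n=\sum_j\Delta_j(\theta)T_n(j)$. Apply this result to finitely many $\lambda$ at a time and use (2.6). The negative part of $\Sigma_n/\log n-c(\theta)$ then tends to zero in probability, and hence in mean because it is bounded. Since $E_\theta\Sigma_n\sim c(\theta)\log n$, we obtain $\Sigma_n/\log n\to c(\theta)$ in $L^1$.

Fix $q>1$ and let $z_i=\lceil\exp(q^i)\rceil$. With probability tending to 1,
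$$0<\Sigma_{z_{i+1}}-\Sigma_{z_i}<(z_{i+1}-z_i)\min_{j\notin J(\theta)}\Delta_j(\theta).$$
On this event both an inferior law and an optimal law are used in $[z_i,z_{i+1})$, so a charged switch occurs there. Hence $\liminf S_n(\theta)/\log\log n\ge1/\log q$. Let $q\downarrow1$. ∎

*Proof of Lemma 5.* A report disjoint from $J(\theta)$ requires a pass. If the test is $\mathcal T_m$, such a report implies $\theta\in H_{J_m}$. If the test is $\mathcal T^0_{m(\beta)}$, it implies $J_0\cap J(\theta)=\emptyset$, and then $\theta\in K_{m(\beta)}$ for large $\beta$. Conditioning on the estimators and applying (T1) gives (a).

By (3.3), estimation has expected duration at most $L\beta^{3/4}$, and it involves at most $L$ switches. Together with (T3), this gives (c).

Let $\mathcal E=\{\theta\in\widehat\Theta\}$. By (3.2), $P(\mathcal E^c)\le Le^{-\sqrt\beta}$. On $\mathcal E$, the set $\widehat\Theta$ lies in the $d$-ball of radius $2/m(\beta)$ about $\theta$. For large $\beta$, every $\lambda$ in this ball has $J(\lambda)\subset J(\theta)$, so $\widehat J=J(\theta)$. If the phase is tuned to some $\theta_0\ne\theta$, the ball also excludes $\theta_0$.

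Choose $w'<w$ that still satisfies the hypothesis. Suppose first that the phase is not tuned to $\theta$. By (3.1), some fixed $m$ has $J_m=J(\theta)$, $\theta\in U_m$, and $w_m<w'$. For large $\beta$, this $m$ is eligible on $\mathcal E$. If instead the phase is tuned to $\theta$, then on $\mathcal E$ it runs $\mathcal T^0_{m(\beta)}$, and eventually $w^0_{m(\beta)}<w'$. This proves (e).

In both cases, the test run on $\mathcal E$ has a type $(J(\theta),U,K,w'')$ with $\theta\in U$ and $w''<w'$, and has constant at most $\beta^{1/4}$. By (T2), it fails with probability at most $\beta^{1/4}\exp(-\beta^{3/4})$, which gives (b). By (T3) and (T4), the expected loss is at most
$$\|\ell\|L\beta^{3/4}+P(\mathcal E)(w'\beta+\beta^{1/4})+P(\mathcal E^c)\|\ell\|\beta^{5/4}=(w'+o(1))\beta,$$
which gives (d). ∎

*Proof of Lemma 6.* Write $J=J(\theta)$ and take $k$ large. At most $k\le b_k$ reports make up $A_k$. Their levels add up to at least $b_k-\sqrt{b_k}$, and by (3.4) each level is at least $b_k^{1/4}$. Successive conditioning in Lemma 5(a), and a union bound in Lemma 5(b), give
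$$P_\theta\{A_k\cap J=\emptyset\}\le e^{-(b_k-\sqrt{b_k})},\qquad P_\theta\{A_k\ne J\}\le(L+1)b_k\exp(-b_k^{1/8}).$$
If $A_k$ meets $J$ and all the selection estimators are accurate, then $j_k\in J$ by (4.1). Hence
$$P_\theta\{j_k\notin J\}\le(L+1)e^{-(b_k-\sqrt{b_k})}.$$
Apart from its first instant, the selection phase has no charged time when $A_k=J$. The same is true of the exploitation phase when $j_k\in J$. The expected number of charged times in the two phases is therefore at most
$$2+Lb_k^{5/4}\,P_\theta\{A_k\ne J\}+n_k\Big(\sup_CV\Big)P_\theta\{j_k\notin J\},$$
which is bounded in $k$. ∎

## References

[1] S. Adler and V. Subramanian, *Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space*, arXiv:2306.02574, 2023.

[2] R. Agrawal, M. Hegde, and D. Teneketzis, *Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost*, IEEE Trans. Automat. Control, 33 (1988), pp. 899–906.

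[3] R. Agrawal, D. Teneketzis, and V. Anantharam, *Asymptotically efficient adaptive allocation schemes for controlled Markov chains: Finite parameter space*, IEEE Trans. Automat. Control, 34 (1989), pp. 1249–1259.

[4] V. Boone, *Asymptotically optimal regret in communicating Markov decision processes*, arXiv:2505.18064, 2025.

[5] V. Boone and O.-A. Maillard, *The regret lower bound for communicating Markov decision processes*, arXiv:2501.13013, 2025.

[6] A. N. Burnetas and M. N. Katehakis, *Optimal adaptive policies for Markov decision processes*, Math. Oper. Res., 22 (1997), pp. 222–255.

[7] H. Chernoff, *Sequential design of experiments*, Ann. Math. Statist., 30 (1959), pp. 755–770.

[8] R. Combes, S. Magureanu, and A. Proutiere, *Minimal exploration in structured stochastic bandits*, arXiv:1711.00400, 2017.

[9] A. Dembo and Y. Peres, *A topological criterion for hypothesis testing*, Ann. Statist., 22 (1994), pp. 106–117.

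[10] K. Dong and T. Ma, *Asymptotic instance-optimal algorithms for interactive decision making*, arXiv:2206.02326, 2022.

[11] A. Garivier, P. Ménard, and G. Stoltz, *Explore first, exploit next: The true shape of regret in bandit problems*, Math. Oper. Res., 44 (2019), pp. 377–399.

[12] T. L. Graves and T. L. Lai, *Asymptotically efficient adaptive choice of control laws in controlled Markov chains*, SIAM J. Control Optim., 35 (1997), pp. 715–743.

[13] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*, Springer, New York, 1996.

[14] T. Hira, V. Boone, U. Ayesta, and I. M. Verloop, *Learning in Markovian bandits with non-observable states and constrained decision epochs*, arXiv:2606.27448, 2026.

[15] T. Jin, J. Tang, P. Xu, K. Huang, X. Xiao, and Q. Gu, *Almost optimal anytime algorithm for batched multi-armed bandits*, Proc. Mach. Learn. Res., 139 (2021), pp. 5065–5073.

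[16] T. L. Lai and H. Robbins, *Asymptotically efficient adaptive allocation rules*, Adv. Appl. Math., 6 (1985), pp. 4–22.

[17] T. Lattimore and C. Szepesvári, *The end of optimism? An asymptotic analysis of finite-armed linear bandits*, Proc. Mach. Learn. Res., 54 (2017), pp. 728–737.

[18] J. Ok, A. Proutiere, and D. Tranos, *Exploration in structured reinforcement learning*, in Advances in Neural Information Processing Systems 31, 2018.

[19] A. Wagenmaker and D. J. Foster, *Instance-optimality in interactive decision making: Toward a non-asymptotic theory*, arXiv:2304.12466, 2023.

[20] A. Wald, *Note on the consistency of the maximum likelihood estimate*, Ann. Math. Statist., 20 (1949), pp. 595–601.
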